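# ROBUST GRAPH SIGNAL SAMPLING AT FIXED BANDWIDTH: MATCHING THE OPTIMUM WITH (1+ε)k SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to choose $k$ of the $N$ nodes of a graph for estimating a signal of bandwidth $d$ when an adversary erases $\tau$ samples. We give a randomized rule that selects at most $(1+\varepsilon)k$ nodes. For any set of $k$ nodes, with probability at least $\Gamma^{-1}(k/N)^{O((d/\varepsilon)\log(2/\varepsilon))}$, the selection is at least as good as that set for every $\tau$ and every convex monotone error criterion. Here $\Gamma$ depends only on $d$ and $\varepsilon$. Hence, for fixed $d$ and $\varepsilon$, the optimal worst-case mean-squared error of $k$ nodes can be matched with $(1+\varepsilon)k$ nodes in randomized polynomial time, for any number of erasures and any noise levels. The exponent in the probability is optimal up to the logarithmic factor. For general measurement vectors, the exponent of the running time must grow linearly in $d$ under the randomized exponential time hypothesis.

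***Index Terms*—** Graph signal sampling, adversarial erasures, experimental design, approximation schemes.

## 1. INTRODUCTION

A bandlimited graph signal can be estimated from its values on a subset of the nodes [1]. With noisy observations the error depends strongly on the subset, which is commonly chosen greedily [2]. Güler, Jayawant, Avestimehr and Ortega [3] asked how to choose $k$ nodes if an unknown set of $\tau$ samples will be lost, and proposed a two-stage greedy rule. Their guarantee deteriorates as the signal-to-noise ratio (SNR) grows, and it subtracts a term proportional to $\tau$.

Other guarantees for robust selection need a submodular objective [4, 5] or depend on its distance from submodularity [6, 7]. Designs that account for sensor failures are explored numerically in [8]. Without erasures, one can solve a convex relaxation and round it, which is nearly optimal once $k$ is a large multiple of the bandwidth $d$ [9, 10]. With erasures, the information left in a given direction is a supremum of linear functions of the selection (see (6)), so bounding it from below is not a convex constraint.

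The noiseless problem asks for a smallest set of vectors that spans after any $\tau$ deletions. It is fixed-parameter tractable in $d+\tau$, but NP-hard already for $d=3$ [11]; see [12] for a weighted version. Thus, when $\tau$ is unrestricted, some slack is needed even at fixed bandwidth.

We show that at fixed bandwidth an arbitrarily small fraction of extra nodes is enough. Put $\omega=(d/\varepsilon)\log(2/\varepsilon)$.

- A random set of at most $(1+\varepsilon)k$ nodes, drawn without knowing $\tau$, the prior or the criterion, dominates any given $k$-set under all erasures with probability at least $\Gamma^{-1}(k/N)^{O(\omega)}$ (Theorem 1). So $\Gamma N^{O(\omega)}$ candidates can replace all $\binom Nk$ sampling sets with no loss in error.
- With $(1+\varepsilon)k$ nodes, the optimal worst-case mean-squared error (MSE) of $k$ nodes is reached within a factor $1+\varepsilon$ in randomized time $\Gamma N^{O(\omega)}$. It is matched outright in time $\Gamma N^{O(\omega+d^2)}$ (Theorem 2).
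- On some weighted graphs the exponent in Theorem 1 must be $\Omega(d/\varepsilon)$ (Proposition 1). For general measurement vectors, time $N^{o(d)}$ is impossible under the randomized exponential time hypothesis (Proposition 2).

The factor $\Gamma$ is independent of $N$, $k$, $\tau$ and the SNR. It is doubly exponential in $d^2\log(2d/\varepsilon)$, so these are complexity results and we do not claim a practical method.

The main idea is geometric. Suppose two sampling sets can be matched so that every hyperplane separates few matched pairs. Then a few added nodes make one set dominate the other exactly. We find such a matching to an unknown set by guessing a small sample of it, and then recurse on the added nodes.

Several tools are borrowed. Guessing a sample and solving a linear program follows [13]. Nets and matchings with few crossings come from [14, 15]. Peeling is used for outliers in [16], and our layers are volumetric spanners [17, 18]. An auxiliary rounding step uses the linear programming approach to partial coloring of [19] and the bitwise rounding of [20].

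We write $\mathbf 1_A$ for the indicator vector of $A$ and $\succeq$ for the positive semidefinite order. Scalar functions act on vectors entrywise. The letter $C$ denotes absolute constants, and $\Gamma$ denotes quantities at most $\exp\exp(Cd^2\log(2d/\varepsilon))$. Both may change from line to line.

## 2. SYSTEM MODEL

We use the model of [2, 3], allowing edge weights. The graph has node set $V$ with $|V|=N\ge2$. The signal lies in the span of the first $d$ Laplacian eigenvectors. Its coefficients have mean zero and a diagonal covariance $\Lambda\succ0$. Node $i$ observes the signal in uncorrelated noise of variance $\mu_i>0$.

Let $r_i^T$ be row $i$ of the $N\times d$ eigenvector matrix, and put $a_i=r_i/\sqrt{\mu_i}$. The best linear estimate from the nodes in $A\subseteq V$ has error

$$\mathrm{MSE}(A)=\mathrm{tr}\big(\Lambda^{-1}+J(A)\big)^{-1},\qquad J(A)=\sum_{i\in A}a_ia_i^T. \tag{1}$$

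Our upper bounds hold for arbitrary $a_i\in\mathbb R^d$. Running times assume rational input and omit a fixed polynomial in its bit length.

## 3. PROBLEM FORMULATION

The problem of [3], specialized to the MSE, is to attain

$$\mathrm{OPT}=\min_{|S|=k}\phi_\tau(S),\qquad \phi_\tau(S)=\max_{T\subseteq S,\ |T|\le\tau}\mathrm{MSE}(S\setminus T). \tag{2}$$

Our selection rule, Algorithm 1, uses two constructions.

*Clipped measurements.* Let $g_i(z)$ be $\langle a_i,z\rangle$ clipped to $[-1,1]$. Recall that $\ell$ hyperplanes divide $\mathbb R^s$ into at most

$$\big(C(1+\ell/s)\big)^s \tag{3}$$

faces, counting all dimensions. A point of every face can be found with $(\ell+1)^{O(s)}$ linear programs. Let $\mathcal Z_0$ contain one point from each face cut out by $\langle a_i,z\rangle=l/N$, for $i\in V$ and integers $|l|\le N$. Then $|\mathcal Z_0|=N^{O(d)}$, and every $z$ has a $z_0\in\mathcal Z_0$ with $\|g(z)-g(z_0)\|_\infty\le1/N$.

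*Layers.* A layer of $U\subseteq V$ is a set $\mathcal L\subseteq U$ of at most $3d$ nodes such that each $a_i$, $i\in U$, equals $\sum_{l\in\mathcal L}c_{il}a_l$ for some $\|c_i\|_2\le1$. A layer always exists and can be computed in polynomial time [18]. To *peel* $L$ layers is to remove a layer of the remaining nodes $L$ times, stopping if no nodes remain.

Let $C_0=1280$. The absolute constants $C_2,C_3\ge1$ are fixed in the proof of Lemma 4. For $0<\varepsilon\le1$ and $j\ge1$, the stages have parameters

$$\kappa_0=k,\quad \delta_0=\frac{\varepsilon}{32C_2},\quad m_0=\Big\lceil \frac{C_3d}{\delta_0}\log\frac1{\delta_0}\Big\rceil,\quad L_0=0, \tag{4}$$

$$\kappa_j=\Big\lfloor\frac{\varepsilon k}{4^{j+1}}\Big\rfloor,\quad \delta_j=\frac1{8C_2},\quad m_j=\Big\lceil\frac{C_3jd}{2^j}\Big\rceil,\quad L_j=\Big\lceil\frac{2^j\kappa_j}{d}\Big\rceil. \tag{5}$$

Call stage $0$ *small* if $k<2m_0$, and stage $j\ge1$ small if $\kappa_j<8(C_2+C_3)d$. In every other stage, $\kappa_j\ge2m_j$ and $\delta_j\kappa_j\ge d$.

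**Algorithm 1** Dominating Sample Selection

Start with $S=\emptyset$. For $j=0,1,2,\dots$, put $U=V\setminus S$ and $(\kappa,\delta,m,L)=(\kappa_j,\delta_j,m_j,L_j)$, and do the following.

1. If the stage is small, add to $S$ a uniformly random subset of $U$ of size $\min(\kappa,|U|)$, and return $S$.
2. Peel $L$ layers from $U$ and add their union $B$ to $S$. Put $U'=U\setminus B$.
3. If $j\ge1$ and $2^j\ge d$, return $S$. If $|U'|\le\kappa$, return $S\cup U'$.
4. Let $\mathcal Z=\{z\in\mathcal Z_0:\sum_{i\in B}g_i(z)^2\le(2C_0+3)\kappa\}$.
5. Draw a uniform $m$-tuple $R$ from $U'$. Classify the $z\in\mathcal Z$ by $(\lfloor g_i(z)/\delta\rfloor)_{i\in R}$. Choose one representative per class, and write $\bar z$ for the representative of $z$.
6. Divide $U'$ into cells according to $(\lfloor g_i(\bar z)/\delta\rfloor)_{\bar z}$. Let $P$ be the number of cells. For each cell $c$, independently draw $n_c$ uniformly from the multiples of $\lceil\delta\kappa/P\rceil$ in $[0,\kappa]$.
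7. Find $x\in[0,1]^{U'}$ with mass $n_c$ in each cell $c$ and $\sum_ix_i|g_i(z)-g_i(\bar z)|\le38\delta\kappa$ for all $z\in\mathcal Z$. If there is none, or if $\sum_cn_c>\kappa$, return $S$.
8. In each cell $c$, form $n_c$ disjoint groups of $x$-mass at least $1/2$. From each group, independently pick one node with probability proportional to $x_i$. Add the picked nodes to $S$.

The groups in step 8 exist. Make each node of mass at least $1/2$ a group, and bundle the others greedily into groups of mass in $[1/2,1)$. Less than $1/2$ is left over, so there are at least $n_c$ groups.

We compare sampling sets through the following relation.

**Definition 1.** *(Domination) $S$ dominates $S^*$ if for every $T\subseteq S$ there is a random $T^*\subseteq S^*$, always of size at most $|T|$, with $J(S\setminus T)\succeq\mathbb E\,J(S^*\setminus T^*)$.*

By Jensen's inequality, $S$ is then at least as good as $S^*$ in the worst case, for every $\tau$ and every error criterion that is convex and nonincreasing in $J$. This covers the A-, D- and E-criteria with any prior.

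## 4. PERFORMANCE GUARANTEES

**Theorem 1.** *Let $1\le k\le N$ and $0<\varepsilon\le1$. Algorithm 1 runs in time $N^{O(d)}$ and always returns a set $S$ with $|S|\le(1+\varepsilon)k$. For every $S^*\subseteq V$ of size $k$,*

$$\Pr(S\text{ dominates }S^*)\ \ge\ \Gamma^{-1}(k/N)^{C(d/\varepsilon)\log(2/\varepsilon)}.$$

The proof uses four lemmas. For $M\succeq0$ let $t_i(M)=\min(a_i^TMa_i,1)$. Let $\mathcal C\subseteq\mathbb R^V$ be the cone of finite nonnegative combinations of the vectors $t(M)$, and put

$$\mathcal F=\{\min(\psi,1):\psi\in\mathcal C\}.$$

Write $x\unrhd w$ if $\langle x-w,\psi\rangle\ge0$ for all $\psi\in\mathcal C$. This relation is transitive and additive, and it holds whenever $x\ge w$ entrywise.

**Lemma 1.** *If $\mathbf 1_S\unrhd\mathbf 1_{S^*}$, then $S$ dominates $S^*$.*

*Proof.* For any set $A$, integer $\tau\ge0$ and $M\succeq0$,

$$\min_{|T|\le\tau}\mathrm{tr}\big(MJ(A\setminus T)\big)=\sup_{\lambda>0}\Big(\sum_{i\in A}\min(a_i^TMa_i,\lambda)-\tau\lambda\Big). \tag{6}$$

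The inequality $\ge$ holds because each erased node contributes at most $\lambda$ to the sum. Equality follows by letting $\lambda$ decrease to the $(\tau+1)$-th largest value $a_i^TMa_i$, or to $0$ if $|A|\le\tau$.

The sum in (6) equals $\lambda\langle\mathbf 1_A,t(M/\lambda)\rangle$, so (6) is at least as large for $S$ as for $S^*$. Now fix $T\subseteq S$ and let $\tau=|T|$. Suppose $J(S\setminus T)$ lies outside the closed convex set

$$\mathrm{conv}\{J(S^*\setminus T^*):|T^*|\le\tau\}+\{X:X\succeq0\}.$$

A strictly separating matrix $M$ must be positive semidefinite, and it makes (6) smaller for $S$ than for $S^*$. This is a contradiction. □

The next lemma turns an additive error into exact domination.

**Lemma 2.** *Let $W,A\subseteq U$ and $D=\sup_{f\in\mathcal F}\langle\mathbf 1_W-\mathbf 1_A,f\rangle$. There is $W^+\subseteq U\setminus A$ with $\mathbf 1_A+\mathbf 1_{W^+}\unrhd\mathbf 1_W$ and $|W^+|\le C_1(D+d)$, where $C_1\ge1$ is absolute.*

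*Proof.* Consider the least value of $\|w\|_1$ over $w\in[0,1]^{U\setminus A}$ with $\mathbf 1_A+w\unrhd\mathbf 1_W$. By the minimax theorem it equals

$$\min_w\sup_{\psi\in\mathcal C}\big(\|w\|_1+\langle\mathbf 1_W-\mathbf 1_A-w,\psi\rangle\big)=\sup_{\psi\in\mathcal C}\Big(\langle\mathbf 1_W-\mathbf 1_A,\psi\rangle-\sum_{i\in U\setminus A}(\psi_i-1)_+\Big).$$

This is at most $D$, since $\psi=\min(\psi,1)+(\psi-1)_+$ and $\mathbf 1_W-\mathbf 1_A\le\mathbf 1_{U\setminus A}$. It remains to find $W^+\subseteq\mathrm{supp}\,w$ with $\mathbf 1_{W^+}\unrhd w$ and $|W^+|\le C(\|w\|_1+d)$.

*A bound for random signs.* Let $\chi$ consist of independent uniform signs on $n$ nodes. We claim that

$$\mathbb E\sup_{f\in\mathcal F\cup\{\mathbf 1\}}|\langle\chi,f\rangle|\le\Delta_n:=Cn^{3/4}d^{1/4}. \tag{7}$$

We may assume $n\ge d$. Call the expected supremum in (7) the complexity of a class. Halfspaces have complexity $O(\sqrt{nd})$ by the VC bound [21]. Averaging does not increase complexity. An entrywise $K$-Lipschitz map that fixes $0$ multiplies it by at most $2K$ [22, Theorem 4.12].

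Since $g_i(z)^2=\int_0^1 1\{|\langle a_i,z\rangle|>\sqrt s\}\,ds$, the vectors $g(z)^2$ have complexity $O(\sqrt{nd})$. Averaging over $z\sim\mathcal N(0,M)$ gives the vector with entries $q(a_i^TMa_i)$, where $q(u)=\mathbb E\min(u\xi^2,1)$ for a standard normal $\xi$. The function $q$ is increasing, and $q'$ is bounded away from $0$ on $[0,1]$. Hence $\min(u,1)$ is a Lipschitz function of $q(u)$, and the vectors $t(M)$ have complexity $O(\sqrt{nd})$.

Let $\psi=\sum_l\alpha_lt(M_l)$ and $0<\theta\le1$. Take independent Poisson variables $K_l$ with means $\theta\alpha_l$, and put $\psi'=\theta^{-1}\mathbb E\,t(\sum_lK_lM_l)$. Entrywise,

$$1-\prod_l(1-t(M_l))^{K_l}\le t\Big(\sum_lK_lM_l\Big)\le\sum_lK_lt(M_l).$$

Taking expectations gives $(1-e^{-\theta\psi})/\theta\le\psi'\le\psi$. So $\min(\psi',1)$ is within $\theta$ of $\min(\psi,1)$, and $\mathcal F$ has complexity at most $n\theta+C\sqrt{nd}/\theta$. Choosing $\theta=(d/n)^{1/4}$ proves (7).

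*One rounding step.* Let $h\le1$ be a power of $2$. Let $I$ be the set of coordinates of $w$ that are not multiples of $h$, and put $n=|I|$ and $\Delta=\Delta_n$. Suppose $n\ge12\Delta$, which holds when $n\ge Cd$. Fix signs $\chi$ on $I$ for which the supremum in (7) is at most $\Delta$. Maximize $\langle\chi,y\rangle$ over $y\in\mathbb R^I$ subject to

$$y\unrhd0,\qquad\langle\mathbf 1,y\rangle\le8h\Delta,\qquad h\lfloor w_i/h\rfloor\le w_i+y_i\le h\lceil w_i/h\rceil.$$

A small positive multiple of $\mathbf 1$ is strictly feasible. The optimality conditions therefore give $\chi=\lambda\mathbf 1-\psi+\nu$ at a maximizer $y$, where:

- $\lambda\ge0$, and $\lambda=0$ unless $\langle\mathbf 1,y\rangle=8h\Delta$;
- $\psi$ lies in the closure of the restriction of $\mathcal C$ to $I$, and $\langle\psi,y\rangle=0$;
- $\nu$ is an outer normal to the box at $y$, so $\langle\nu,y\rangle\ge0$.

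Thus $8h\Delta\lambda\le\langle\chi,y\rangle\le nh$.

Let $I'\subseteq I$ be the coordinates of $w+y$ that are still not multiples of $h$. On $I'$ we have $\psi_i=\lambda-\chi_i$. So the vector $v=\mathbf 1-\min(\psi,\lambda+1)+\min(\psi,\lambda-1)$, which lies in $[-1,1]^I$, agrees with $\chi$ on $I'$. Also $|\langle\chi,\min(\psi,s)\rangle|\le|s|\Delta$ for every real $s$. Hence

$$2|I'|-n\le\langle\chi,v\rangle\le(2\lambda+3)\Delta\le n/2,$$

and $|I'|\le3n/4$.

*Iteration.* First round $w$ up to multiples of a power of $2$ below $1/N$, which adds at most $1$ to $\|w\|_1$. Then double the grid size repeatedly until it is $1$. To pass from grid $h/2$ to grid $h$, repeat the step above until $O(d)$ coordinates remain, and round those up.

Initially $n\le2\|w\|_1/h$, and $n$ decreases geometrically. So this passage adds at most $C(\|w\|_1^{3/4}(hd)^{1/4}+hd)$ to $\|w\|_1$, and hence at most $C(hd)^{1/4}$ to $\|w\|_1^{1/4}$. These increments sum to $O(d^{1/4})$. Each new vector is $\unrhd$ the previous one, and zero coordinates stay zero. The final vector is the required $\mathbf 1_{W^+}$. □

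We next control all of $\mathcal F$ by single clipped measurements, losing only an absolute constant.

**Lemma 3.** *For each $f\in\mathcal F$ there is a random vector $\zeta\in\mathbb R^d$ such that, for all nodes $i,i'$,*

$$|f_i-f_{i'}|\le C_0\,\mathbb E|g_i(\zeta)-g_{i'}(\zeta)|,\qquad \mathbb E\,g_i(\zeta)^2\le f_i. \tag{8}$$

*Proof.* Write $f=\min(\psi,1)$ with $\psi=\sum_l\alpha_lt(M_l)$. Take independent Poisson variables $K_l$ with means $\alpha_l/4$, and put $M=\sum_lK_lM_l$. Given $M$, let $\zeta\sim\mathcal N(0,M/64)$. By concavity and subadditivity of $\min(\cdot,1)$,

$$\mathbb E\,g_i(\zeta)^2\le\mathbb E\,t_i(M)\le\min(\psi_i/4,1).$$

This gives the second claim.

For the first, suppose $\gamma=f_{i'}-f_i>0$, so that $\psi_i<1$. Put

$$p_l=a_i^TM_la_i,\qquad v_l=(a_{i'}-a_i)^TM_l(a_{i'}-a_i).$$

Since $\psi_{i'}-\psi_i\ge\gamma$, we can scale down the numbers $(t_{i'}(M_l)-t_i(M_l))_+$ to numbers $e_l$ with $\sum_l\alpha_le_l=\gamma$. They satisfy $0\le e_l\le\min(1,v_l+2\sqrt{p_lv_l})$, and $e_l=0$ unless $p_l<1$.

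Let $X=\sum K_le_l$, $p=\sum K_lp_l$ and $v=\sum K_lv_l$. By Markov's inequality, $\Pr(X>1)\le1/4$ and $\Pr(p>1)\le\mathbb E\,t_i(M)\le1/4$. Let $\mathcal E$ be the event $\{X\le2,\ p\le2\}$. The Poisson identity $\mathbb E[K_lF(K_l)]=(\alpha_l/4)\,\mathbb EF(K_l+1)$ gives

$$\mathbb E[X1_{\mathcal E}]=\sum_l\frac{\alpha_le_l}4\Pr(X+e_l\le2,\ p+p_l\le2)\ge\frac\gamma4\Pr(X\le1,\ p\le1)\ge\frac\gamma8. \tag{9}$$

On $\mathcal E$, Cauchy–Schwarz gives $X\le\min(2,v+2\sqrt{pv})\le4\min(\sqrt v,1)$.

Condition on values of the $K_l$ for which $\mathcal E$ holds. Then $\langle a_i,\zeta\rangle$ has variance at most $1/32$, so it lies in $[-1/2,1/2]$ with probability at least $7/8$. Also $|\langle a_{i'}-a_i,\zeta\rangle|\ge\sqrt v/16$ with probability at least $0.6$. When both occur, $|g_i(\zeta)-g_{i'}(\zeta)|\ge\min(\sqrt v,1)/16$.

The conditional mean of $|g_i(\zeta)-g_{i'}(\zeta)|$ is therefore at least $\min(\sqrt v,1)/40\ge X/160$. By (9), its mean is at least $\gamma/1280$. □

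**Lemma 4.** *Consider a stage that reaches step 4, and any $W\subseteq U$ with $|W|\le\kappa$. With probability at least $\Gamma^{-1}(\kappa/N)^m$, step 8 picks a set $A$ for which some $W^+\subseteq U'\setminus A$ satisfies*

$$\mathbf 1_B+\mathbf 1_A+\mathbf 1_{W^+}\unrhd\mathbf 1_W,\qquad|W^+|\le C_2(\delta\kappa+d).$$

*Proof.* Set $C_2=229C_0C_1$.

*Covering numbers.* We first show that the following holds if $C_3$ is large enough.

> (∗) For $n\ge m$ and any sequence of $2n$ nodes of $U'$, the vectors $g(z)$, $z\in\mathcal Z$, have a $\delta$-cover of size at most $e^{\delta n}$. Distance here is the mean absolute difference along the sequence.

For $j=0$, cut the range $[-1,1]$ of each of the $2n$ measurements into intervals of length at most $\delta$. By (3), this gives a cover of size $(C(1+n/(\delta d)))^d$. That is at most $e^{\delta n}$ for $n\ge m_0$.

For $j\ge1$, $\delta$ is an absolute constant and $2^j<d$. Put $s=\lceil2(2C_0+3)d2^{-j}\rceil=O(d2^{-j})$. Call a layer $\mathcal L$ *light* for $z$ if $\sum_{l\in\mathcal L}g_l(z)^2\le s$. By step 4 and (5), at least half of the layers are light for each $z\in\mathcal Z$.

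Fix a layer, and consider the $z$ for which it is light. Split $(\langle a_l,z\rangle)_{l\in\mathcal L}$ as $b'+b''$, where $b'$ holds the entries of magnitude above $1$. Then $b'$ has at most $s$ nonzero entries and $\|b''\|_2^2\le s$. For $i\in U'$,

$$\langle a_i,z\rangle=\langle c_i,b'\rangle+\langle c_i,b''\rangle,\qquad\|c_i\|_2\le1.$$

The vectors $(\langle c_i,b''\rangle)_i$ form a set of Gaussian width at most $\sqrt{2ns}$. By Sudakov's inequality [21], it has a $\delta/8$-cover of size $e^{Cs}$. There are at most $(C2^j)^s$ supports for $b'$.

Fix a support and a center $\beta$ of this cover. By (3), the $b'$ fall into $(C(1+n/s))^s$ faces, on each of which every clipped value of $\langle c_i,b'\rangle+\beta_i$ varies by at most $\delta/4$. So the $z$ for which the layer is light fall into at most

$$\exp\big(Cs(j+\log(2+n/s))\big) \tag{10}$$

classes of diameter at most $\delta/2$.

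Now take a maximal $\delta$-separated subset of $\mathcal Z$, which is a $\delta$-cover. Some layer is light for at least half of its members, so its size is at most twice (10). This is at most $e^{\delta n}$ for $n\ge m_j$, which proves (∗).

*Uniform deviations.* Let $Y_1,\dots,Y_n$ be independent random nodes of $U'$, not necessarily identically distributed, with $n\ge m$. Let $Y'$ be an independent copy. Let $u$ range over the vectors $|g(z)-g(z')|\in[0,2]^{U'}$ with $z,z'\in\mathcal Z$, and write $u(Y)=\sum_lu_{Y_l}$.

Given the $2n$ nodes, (∗) provides a $2\delta$-cover of these vectors of size $e^{2\delta n}$. Passing to its centers changes $u(Y)-2u(Y')$ by at most $8\delta n$.

Swap each pair $Y_l,Y'_l$ independently with probability $1/2$. A pair with values $\alpha,\beta\in[0,2]$ contributes $-(\alpha+\beta)/2\pm\frac32(\alpha-\beta)$. Its moment generating function at $1/5$ is at most $1$, because $(\alpha-\beta)^2\le2(\alpha+\beta)$. So the expected maximum over the centers is at most $10\delta n$, and

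$$\mathbb E\sup_u\big(u(Y)-2u(Y')\big)\le18\delta n.$$

Apply Jensen's inequality to either copy, and then Markov's inequality, noting that $u=0$ is allowed. Each of the following events has probability at least $1/2$:

$$\mathbb Eu(Y)\le2u(Y)+36\delta n\quad\text{for all }u, \tag{11}$$

$$u(Y)\le2\,\mathbb Eu(Y)+36\delta n\quad\text{for all }u. \tag{12}$$

*The matching.* Add nodes of $U'$ to $W$ until $W'=W\setminus B$ has exactly $\kappa$ nodes. It suffices to treat this larger $W$, and $|W\cap B|\le\kappa$ still holds.

With probability at least $(\kappa/N)^m$, the tuple $R$ lies in $W'$, and it is then uniform there. On $R$ we have $|g_i(z)-g_i(\bar z)|\le\delta$. So by (11), with conditional probability at least $1/2$,

$$\sum_{i\in W'}|g_i(z)-g_i(\bar z)|\le38\delta\kappa\quad\text{for all }z\in\mathcal Z. \tag{13}$$

By (3), there are at most $(Cm/\delta)^d$ representatives. Applying (3) to the hyperplanes that they define gives $P\le\exp(Cd^2\log(2d/\varepsilon))$. With probability at least $(P/\delta+1)^{-P}\ge\Gamma^{-1}$, every $n_c$ is the largest allowed value not exceeding $|W'\cap c|$.

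In that case choose $W_0\subseteq W'$ with $n_c$ nodes in each cell $c$. Then $|W'\setminus W_0|\le\delta\kappa$, and $\mathbf 1_{W_0}$ is feasible in step 7.

Step 8 then makes $|W_0|\ge\kappa/2\ge m$ independent picks, and it picks node $i$ with probability at most $2x_i$. By (12), with probability at least $1/2$,

$$\sum_{i\in A}|g_i(z)-g_i(\bar z)|\le188\delta\kappa\quad\text{for all }z\in\mathcal Z. \tag{14}$$

Let $\pi:W_0\to A$ be a bijection that preserves cells, and put

$$Q(z)=\sum_{i\in W_0}|g_i(z)-g_{\pi(i)}(z)|.$$

Within a cell, $g(\bar z)$ varies by at most $\delta$. So (13) and (14) give $Q(z)\le227\delta\kappa$ on $\mathcal Z$.

*Domination.* We claim that every $z\in\mathbb R^d$ satisfies

$$C_0Q(z)-\sum_{i\in B\setminus W}g_i(z)^2\le C_0(227\delta\kappa+2). \tag{15}$$

Let $z_0\in\mathcal Z_0$ approximate $z$. If $z_0\in\mathcal Z$, use $Q(z)\le Q(z_0)+2$. Otherwise the subtracted sum is at least $(2C_0+3)\kappa-2-\kappa\ge2C_0\kappa\ge C_0Q(z)$. This proves (15).

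For $f\in\mathcal F$, Lemma 3 and (15) at $z=\zeta$ give

$$\langle\mathbf 1_W-\mathbf 1_{A\cup B},f\rangle\le\delta\kappa+\sum_{i\in W_0}(f_i-f_{\pi(i)})-\sum_{i\in B\setminus W}f_i\le\delta\kappa+C_0(227\delta\kappa+2).$$

Lemma 2, applied to $W$ and $A\cup B$, supplies $W^+$. □

*Proof of Theorem 1.* Stage $0$ adds at most $k$ nodes. Stage $j\ge1$ adds at most $\kappa_j$ nodes if it is small, and at most $3dL_j+\kappa_j\le4\cdot2^j\kappa_j$ otherwise. Both are at most $2^{-j}\varepsilon k$, so $|S|\le(1+\varepsilon)k$.

Every stage that is reached has $2^j\le2d$. Its linear program has $N^{O(d)}$ constraints, which gives the running time.

Fix $S^*$. Call stage $j$ *good* if, at its start, some $W\subseteq U$ has $|W|\le\kappa_j$ and $\mathbf 1_S+\mathbf 1_W\unrhd\mathbf 1_{S^*}$. Stage $0$ is good. Suppose a good stage reaches step 4 and the event of Lemma 4 occurs. Then $|W^+|\le2C_2\delta_j\kappa_j$, so $|W^+|\le\kappa_{j+1}$ by (4) and (5). The next stage is therefore good.

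Now suppose that a good stage returns in step 1 or 3. There are three cases.

- If it adds all of $U'$, the output contains $W$.
- If it returns because $2^j\ge d$, then $L\ge|W|$. Either $B=U$, or at least $|W\setminus B|$ layers avoid $W$. For $i\in U'$ and any layer $\mathcal L$, Cauchy–Schwarz gives $a_i^TMa_i\le\sum_{l\in\mathcal L}a_l^TMa_l$, and hence $t_i(M)\le\sum_{l\in\mathcal L}t_l(M)$. Assigning a separate layer that avoids $W$ to each node of $W\setminus B$ shows $\mathbf 1_B\unrhd\mathbf 1_W$.
- If the stage is small, the random subset contains $W$ with probability at least $N^{-\kappa_j}$, where $\kappa_j=O(\omega)$. Here $k$ is bounded by a polynomial in $d/\varepsilon$, so this probability is at least $\Gamma^{-1}(k/N)^{O(\omega)}$.

In each case success gives $\mathbf 1_S\unrhd\mathbf 1_{S^*}$ for the output, and Lemma 1 applies.

Finally, every stage that reaches step 4 has $\kappa_j\ge\varepsilon k/(32d^2)$. The sample sizes of these stages sum to at most

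$$m_0+O\Big(d\sum_{j\ge1}j2^{-j}\Big)=O(\omega).$$

Multiplying the conditional success probabilities proves the theorem. □

Repeating Algorithm 1 gives the approximation scheme.

**Theorem 2.** *Let $1\le k\le N$, $0<\varepsilon\le1$ and $\omega=(d/\varepsilon)\log(2/\varepsilon)$. Each of the following can be computed with success probability at least $2/3$.*

*(a) In time $\Gamma N^{O(\omega)}$, a list of sets of size at most $(1+\varepsilon)k$ such that every $k$-set is dominated by a member of the list.*

*(b) In time $\Gamma N^{O(\omega)}$, for any given $\tau$ and $\Lambda$, a set $S$ with $|S|\le(1+\varepsilon)k$ and $\phi_\tau(S)\le(1+\varepsilon)\mathrm{OPT}$.*

*(c) In time $\Gamma N^{O(\omega+d^2)}$, for any given $\tau$ and $\Lambda$, a set $S$ with $|S|\le(1+\varepsilon)k$ and $\phi_\tau(S)\le\mathrm{OPT}$.*

*Proof.* Let $p$ be the probability bound in Theorem 1. After $\lceil(N+2)/p\rceil$ independent runs, some $k$-set is undominated with probability at most $2^Ne^{-N-2}<1/3$. This proves (a). The list then contains a set with $\phi_\tau\le\mathrm{OPT}$. So it suffices to evaluate $\phi_\tau(S)$ for each member, within a factor $1+\varepsilon$ for (b) and exactly for (c).

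Let $A$ be a worst surviving subset of $S$, and put $H=\Lambda^{-1}+J(A)$. For symmetric $Y$, obtain $A_Y$ from $S$ by erasing the $\min(\tau,|S|)$ nodes with largest $a_i^TY^2a_i$, breaking ties arbitrarily. Since $\mathrm{tr}\,X^{-1}\ge2\,\mathrm{tr}\,Y-\mathrm{tr}(Y^2X)$ for $X\succ0$,

$$\phi_\tau(S)\ge\mathrm{MSE}(A_Y)\ge2\,\mathrm{tr}\,Y-\mathrm{tr}(Y^2H). \tag{16}$$

For $Y=H^{-1}$ the right side equals $\phi_\tau(S)$. By (3), the numbers $a_i^TMa_i$ have only $N^{O(d^2)}$ orderings as the symmetric matrix $M$ varies. Enumerating them, as in [23], proves (c).

For (b), it is enough to list $\Gamma N^{O(d)}$ matrices that include some $H_1$ with $H\preceq H_1\preceq(1+\varepsilon)H$. Indeed, $Y=H_1^{-1}$ makes the right side of (16) at least $\mathrm{tr}\,Y\ge\phi_\tau(S)/(1+\varepsilon)$.

Let $A'=\{i\in A:a_i^TH^{-1}a_i\ge1/(2N)\}$, so that $J(A\setminus A')\preceq H/2$. By [24], there are weights $w_i\ge0$ on $A'$, at most $4d$ of them nonzero, with

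$$J(A')\preceq\sum_iw_ia_ia_i^T\preceq9J(A').$$

The upper bound forces $w_i\le18N$. So $H_0=\Lambda^{-1}+\sum_i\lceil w_i\rceil a_ia_i^T$ is one of $N^{O(d)}$ matrices that we can enumerate, and $H/2\preceq H_0\preceq10H$. For each candidate $H_0$, choose a basis in which it is within a constant factor of the identity. In that basis, a grid of $(Cd/\varepsilon)^{d^2}$ matrices contains a suitable $H_1$. □

## 5. PERFORMANCE LIMITS

We first show that the exponent in Theorem 1 is optimal up to the factor $\log(2/\varepsilon)$, whatever the computational resources.

**Proposition 1.** *Let $d$ be even, $0<\varepsilon\le1/4$ and $p=\lfloor1/(4\varepsilon)\rfloor$. For integers $q\ge1$ and $n\ge3p$, put $k=dpq/2$ and $N=dnq/2$. There are a weighted graph on $N$ nodes and noise variances with the following property. For any random set of at most $(1+\varepsilon)k$ nodes, some $k$-set is dominated with probability at most $(3k/N)^{d/(32\varepsilon)}$.*

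*Proof.* For each block $h\le d/2$ and position $l\le n$, take $q$ nodes with vector $N^le_{2h-1}+N^{-l}e_{2h}$. Form a random $k$-set $S^*$ by choosing $p$ distinct positions in each block, uniformly and independently, and taking all their nodes.

Suppose $S$ dominates $S^*$. Then in each block, $S$ has at least as many nodes at positions $\ge l$ as $S^*$ does. Otherwise erase those nodes from $S$. Diagonal entry $2h-1$ of the information matrix falls below $N^{2l}$, and equally many erasures from $S^*$ cannot achieve this. The same argument with entry $2h$ applies to positions $\le l$.

Let $S$ have $pq+y_h$ nodes in block $h$. Then $y_h\ge0$, and $\sum_hy_h\le\varepsilon k\le dq/8$. Adding the two inequalities at a chosen position shows that $S$ has at least $q-y_h$ nodes there.

At least $d/4$ blocks have $y_h\le q/2$. In each of them, all chosen positions lie among the at most $2p+1\le3p$ positions where $S$ has at least $q/2$ nodes. So a fixed $S$ dominates $S^*$ with probability at most

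$$(3p/n)^{pd/4}\le(3k/N)^{d/(32\varepsilon)}.$$

Averaging over $S$ gives the claim for these vectors.

To realize them on a graph, divide each vector by the sum $\sigma_i$ of its entries. The resulting rows form a matrix whose column space has dimension $d$ and contains $\mathbf 1$. Let $\Pi$ be the orthogonal projector onto this space, and put $\eta=1/(2N)$. The matrix

$$I-(1-\eta)\mathbf 1\mathbf 1^T/N-\eta\Pi$$

has zero row sums and negative off-diagonal entries, so it is a graph Laplacian. Its first $d$ eigenvectors span the range of $\Pi$. Taking $\mu_i=\sigma_i^{-2}$ recovers our vectors up to an invertible linear map, which preserves domination. □

The exponent in Theorem 2(b) is also optimal in its dependence on $d$, for the general measurement vectors to which that theorem applies.

**Proposition 2.** *Assume the randomized exponential time hypothesis, and let $F$ be any function. No randomized algorithm with running time $F(d)N^{o(d)}$ finds, for all rational $a_i$ and diagonal $\Lambda\succ0$ and all $k,\tau$, with probability at least $2/3$, a set with $|S|\le5k/4$ and $\phi_\tau(S)\le\frac54\mathrm{OPT}$.*

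*Proof.* The $s$-SUM problem asks whether $s$ of $n$ distinct integers $b_1,\dots,b_n$, each with $O(s\log n)$ bits, sum to zero. By the reduction of [25], it has no $F(s)n^{o(s)}$ algorithm under the hypothesis. We may assume $n\ge s\ge2$.

Let the unknown be a pair of polynomials, each of degree at most $s$ and with no term of degree $s-1$. Thus $d=2s$. Use their coefficients as coordinates, except that one leading coefficient is replaced by the sum $\theta_0$ of the two leading coefficients.

Take $2n$ *strong* nodes, which evaluate either polynomial at one $b_i$ with a large gain. Take $2n$ *weak* nodes, which measure $\theta_0$ with unit gain. Put $k=2n$ and $\tau=n-s$.

A monic polynomial of this form can vanish at any $s-1$ of the $b_i$, and at any $s$ of them that sum to zero. Pairing it with the zero polynomial gives a vector $z$ with $\theta_0=1$. On the other hand, its values at $s$ points with nonzero sum determine any polynomial of this form.

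Choose the prior precision $\rho I$ so that $\rho\|z\|^2\le1$ for all these $z$. Rescale the coordinates other than $\theta_0$, adjusting the measurement vectors accordingly, so that their prior variances sum to at most $1/(100n)$. Choose the gain so that any spanning set of strong nodes estimates $\theta_0$ with error at most $1/(100n)$. All numbers have polynomial bit length.

Suppose the surviving strong nodes annihilate one of these $z$, and $w$ weak nodes survive. By Cauchy–Schwarz, the error in $\theta_0$ is then at least $1/(w+1)$.

If no $s$ integers sum to zero, the strong nodes show that $\mathrm{OPT}\le1/(50n)$. A set that misses a strong node has $\phi_\tau\ge1/(2n+1)$. So the output must contain every strong node.

If some $s$ integers sum to zero, the weak nodes show that $\mathrm{OPT}\le1/(n+2)+1/(100n)$. A set of at most $5k/4$ nodes that contains every strong node has at most $n/2$ weak nodes. It therefore has $\phi_\tau\ge2/(n+2)>\frac54\mathrm{OPT}$, so the output must miss a strong node.

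The output thus decides $s$-SUM. □

## 6. CONCLUSION

At fixed bandwidth and fixed $\varepsilon$, the optimal worst-case MSE of $k$ samples can be matched with $(1+\varepsilon)k$ samples in randomized polynomial time, for any number of erasures and any SNR. One list of candidates serves all erasure budgets, priors and convex monotone criteria. In the worst case, the exponent of its length lies between $\Omega(d/\varepsilon)$ and $O((d/\varepsilon)\log(2/\varepsilon))$. Closing this logarithmic gap and reducing the factor $\Gamma$ remain open.
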